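# The Limits of Gradient Estimation in Safe Online Convex Optimization with Multi-Point Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many costs have kinks, yet safe online convex optimization with multi-point feedback relies on a known smoothness constant to estimate gradients from $d+1$ function values. We ask whether more points can replace this assumption. In every dimension $d\ge2$, we show that no finite number of points suffices. Computing an $\varepsilon$-accurate subgradient of a convex Lipschitz function from its values at prescribed points takes $(1/\varepsilon)^{\Theta(d)}$ points, whatever rule is applied to the values. In the plane, the best error with $k$ points is $\Theta(1/(k^2\log k))$. It follows that $T^{\Theta(d)}$ points per round are needed for $O(\sqrt T)$ regret when the shape of the query pattern does not depend on the feedback. For the upper bounds we give two nonlinear estimators and an algorithm that uses them without violating the constraint.

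## 1 Introduction

In online convex optimization (OCO; Zinkevich, 2003), a player repeatedly commits to an action and pays a convex cost chosen by an adversary. In safety-critical applications, the player may also face an unknown constraint that must always hold, and may observe only function values. Hutchinson and Alizadeh (2024a) study this problem with $d+1$ actions per round. Their algorithm, MP-ROGD, has $O(d\sqrt T)$ regret and never violates the constraint.

MP-ROGD estimates gradients by forward differences. These are accurate because the costs are $L$-smooth for a known $L$, and the spacing is small compared with $1/L$. Since OCO with full information needs no smoothness, one might hope to remove this assumption with a richer pattern of points and a better rule for combining the values. This works in dimension one, where a secant slope is a subgradient at a nearby point.

We show that it fails in every higher dimension, and we quantify the failure. Let $\mathcal E(k,d)$ be the least error of a $k$-point gradient estimator that remains when the spacing tends to zero (Definition 1). For all $k,d\ge2$ we prove that

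$$2^{-9}k^{-5/(d-1)}\le\mathcal E(k,d)\le 2304\,k^{-2/(d-1)},\qquad \mathcal E(k,2)=\Theta\!\left(\frac1{k^2\log k}\right).$$

The lower bounds allow exact values, arbitrary nonlinear rules, and arbitrary point sets, including sets with many widely separated scales.

These bounds carry over to regret. Consider algorithms that adapt the location and size of their query pattern to the feedback, but not its shape. The shape may be random and may change in every round. Without a smoothness bound, every such algorithm has linear regret for fixed $k$. To obtain $O(\sqrt T)$ regret, $T^{\Theta(d)}$ points per round are necessary and sufficient. In the plane, the minimax regret of this class is $\Theta(\sqrt T+T/(k^2\log k))$. For $d\ge3$, the constant in the exponent of $\mathcal E(k,d)$ is determined only to lie between $2$ and $5$.

### 1.1 Related Work

OCO with an unknown constraint and zero violation has been studied with noisy linear constraints (Chaudhary and Kalathil, 2022) and with first-order feedback (Hutchinson and Alizadeh, 2024b, 2025). The last of these works allows nonsmooth constraints, but is given exact subgradients. Our setting, and the way our algorithm handles the constraint, come from Hutchinson and Alizadeh (2024a).

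Multi-point feedback was introduced by Agarwal et al. (2010). Their deterministic $(d+1)$-point method handles smooth costs chosen after the points are played. Randomized two-point methods handle nonsmooth costs (Duchi et al., 2015; Shamir, 2017), but require the cost to be fixed before the random perturbation is drawn. In our setting the adversary sees the points first.

Two results on computing subgradients are closest to ours. Lee et al. (2018) obtain a guarantee of the form we use, with arbitrarily small expected error, from $O(d)$ values near a random point. Our lower bound shows that replacing their random points by prescribed ones costs $(1/\varepsilon)^{\Omega(d)}$ values. Khan and Yuan (2020) show that four directional derivatives determine a subgradient of a convex function of two variables. Centered differences therefore converge to a subgradient for each fixed function. We show that no finite pattern converges uniformly over convex Lipschitz functions.

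Recent lower bounds for deterministic methods concern sequential minimization from function values (Kerger, 2026) and nonsmooth nonconvex problems (Kornowski, 2026). We know of no published lower bound on $\mathcal E(k,d)$ for general $k$.

## 2 Preliminaries

### 2.1 Notation and Definitions

Throughout, $d\ge2$ and $m=d-1$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, and $e_i$ for the coordinate vectors. Logarithms are natural. Let $\mathcal F$ be the class of convex $1$-Lipschitz functions on $\mathbb R^d$. A *stencil* is a finite subset of $\mathbb B$.

**Definition 1 (Gradient estimator).** A $k$-point estimator consists of a stencil $S$ with $|S|\le k$ and a rule that maps the values $(f(s))_{s\in S}$ to a vector $\hat\xi$. It has *error* $\varepsilon$ if, for every $f\in\mathcal F$,

$$f(y)\ge f(0)+\hat\xi^\top y-\varepsilon\|y\|-2\qquad\text{for all }y\in\mathbb R^d.\tag{1}$$

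We let $\mathcal E(k,d)$ be the infimum of the errors of $k$-point estimators.

Condition (1) is weak. It holds whenever $\hat\xi$ is within $\varepsilon$ of a convex combination of subgradients of $f$ at points of $\mathbb B$. The estimate $\hat\xi=0$ has error $1$, and letting $\|y\|\to\infty$ in (1) gives $\|\hat\xi\|\le1+\varepsilon$. Our lower bounds hold with any constant in place of $2$.

To use an estimator on a convex $G$-Lipschitz function $f$ near $x$, apply it to $z\mapsto f(x+\delta z)/(G\delta)$ and set $\tilde\nabla f(x)=G\hat\xi$. Then

$$f(y)\ge f(x)+\tilde\nabla f(x)^\top(y-x)-\varepsilon G\|y-x\|-2G\delta.\tag{2}$$

This is the inequality that a regret analysis needs. The error $\varepsilon$ is the part that shrinking $\delta$ does not remove.

### 2.2 Problem Setup

There is a known closed convex action set $\mathcal X\subseteq\mathbb R^d$ and an unknown convex constraint function $g$. In each round $t\in\{1,\dots,T\}$:

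1. the player chooses $x_{t,1},\dots,x_{t,k}$;
2. the adversary, having seen these points, chooses a convex cost $f_t$;
3. the player observes $f_t$ and $g$ at the $k$ points.

Every action must lie in $\mathcal Y=\{x\in\mathcal X:g(x)\le0\}$. The regret is

$$R_T=\frac1k\sum_{t=1}^T\sum_{i=1}^kf_t(x_{t,i})-\min_{x\in\mathcal Y}\sum_{t=1}^Tf_t(x).$$

**Definition 2 (Stencil algorithm).** A $k$-point stencil algorithm draws stencils $S_1,\dots,S_T$ of size at most $k$ before the game, from any joint distribution. In round $t$ it plays points of $x_t+\delta_tS_t$. The center $x_t$ and the scale $\delta_t>0$ may depend arbitrarily on the history and on internal randomness.

This class contains MP-ROGD and the methods of Agarwal et al. (2010) and Shamir (2017). Its members need not use gradient descent.

### 2.3 Assumptions

We keep the first four assumptions of Hutchinson and Alizadeh (2024a). The player knows all the constants below.

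**Assumption 1 (Bounded gradients).** Each $f_t$ is differentiable, with $\|\nabla f_t\|\le G$ on $\mathcal X$.

**Assumption 2 (Bounded action set).** The diameter of $\mathcal X$ is at most $D$.

**Assumption 3 (Smooth and strongly convex constraint).** The function $g$ is $L$-smooth and $M$-strongly convex, and $\kappa=L/M>1$.

**Assumption 4 (Initial feasible point).** There are $\nu,r>0$ with $g(0)\le-\nu$ and $r\mathbb B\subseteq\mathcal Y$.

We drop their fifth assumption, that the costs are $L$-smooth. A convex $G$-Lipschitz function on $\mathcal X$ extends to one on $\mathbb R^d$, so (2) applies to each $f_t$.

## 3 Lower Bound for Gradient Estimation

For $k\ge2$, set

$$\varepsilon_{k,2}=\frac1{36k^2\log k},\qquad \varepsilon_{k,d}=2^{-9}k^{-5/m}\quad(d\ge3).$$

The following is our main result. Complete proofs for this section are in Appendix A.

**Theorem 3.** *For all $k,d\ge2$, we have $\mathcal E(k,d)\ge\varepsilon_{k,d}$. This remains true if (1) is required only for infinitely differentiable $f\in\mathcal F$.*

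**Proof sketch.** We find two convex functions that agree on the stencil and have opposite constant slopes along some direction $u$. To do so, we build a convex function that is constant along $u$ and has a corner at each stencil point. If the corners are wide enough, their supporting planes can be tilted along $\pm u$ without changing any observed value.

The difficulty is that the shapes of the corners depend on $u$, which obstructs a random choice of $u$. We therefore first construct corners of equal volume in $\mathbb R^d$, without reference to $u$. We then slice them perpendicular to $u$ and average the slices. The resulting function is constant along $u$, and its corners are controlled by norms that do not depend on $u$. A volume estimate then shows that a random direction works.

### 3.1 Supporting Lemmas

**Definition 4 (Blind direction).** A finite set $S\subset\mathbb R^d$ is *$\varepsilon$-blind* along a unit vector $u$ if there are numbers $v_a$ and vectors $z_a,w_a$ of norm at most $1/2$, for $a\in S$, such that $z_a^\top u=0$, $w_a^\top u=\varepsilon$, and

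$$v_b-v_a-z_a^\top(b-a)>|w_a^\top(b-a)|\qquad\text{for all distinct }a,b\in S.\tag{3}$$

Blindness is preserved by translation, positive scaling, and passing to subsets. The first lemma explains the name.

**Lemma 5.** *If $S$ is $\varepsilon$-blind along $u$, there are infinitely differentiable $F_+,F_-\in\mathcal F$ that agree on $S$ and satisfy $F_\pm(x+tu)=F_\pm(x)\pm\varepsilon t$ for all $x$ and $t$.*

The second lemma constructs the corners. For a norm $\|\cdot\|_a$, write $\operatorname{dist}_a(x,\mathbb Ru)=\min_t\|x-tu\|_a$.

**Lemma 6.** *Let $S$ be a stencil with $k$ points. There are norms $\|\cdot\|_a$, $a\in S$, whose unit balls $Q_a$ satisfy*

$$\mathbb B\subseteq Q_a,\qquad\operatorname{vol}(Q_a)\le2^dk\operatorname{vol}(\mathbb B),$$

*with the following property. For every unit vector $u$, there are numbers $v_a$ and vectors $z_a\perp u$ with $\|z_a\|\le1/2$ such that*

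$$v_b-v_a-z_a^\top(b-a)\ge\tfrac14\|u\|_a\operatorname{dist}_a(b-a,\mathbb Ru)\qquad\text{for all }a,b\in S.\tag{4}$$

The last lemma shows that blind directions are plentiful, which will let us handle stencils that change between rounds.

**Lemma 7.** *Every stencil with at most $k$ points is $\varepsilon_{k,d}$-blind along a uniformly random unit vector with probability at least $1/4$.*

## 4 Proposed Algorithm

Algorithm 1 is MP-ROGD with a different estimator for the cost gradient. We also replace its line search by the fixed step $1/\kappa$, which Hutchinson and Alizadeh (2024a) show to be admissible. Proofs for this section are in Appendix B.

> **Algorithm 1.** Input: an estimator with stencil $S$, and parameters $\eta,\alpha,\delta$.
>
> Set $x_1=\tilde x_1=0$ and $\beta=\frac12\sqrt dL\delta D$. For $t=1,\dots,T$:
>
> 1. Play $x_t+\delta s$ for every $s\in S\cup\{0,e_1,\dots,e_d\}$.
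> 2. Compute $\tilde\nabla f_t(x_t)$ as in (2), and $\tilde\nabla g(x_t)=\delta^{-1}\sum_i(g(x_t+\delta e_i)-g(x_t))e_i$.
> 3. Set $\mathcal Y_t^o=\{x\in\mathcal X:g(x_t)-\beta+\tilde\nabla g(x_t)^\top(x-x_t)+\frac M2\|x-x_t\|^2\le0\}$.
> 4. Let $\tilde x_{t+1}$ be the projection of $\tilde x_t-\eta\tilde\nabla f_t(x_t)$ onto $\mathcal Y_t^o$.
> 5. Set $x_{t+1}=(1-\alpha)\big(x_t+(\tilde x_{t+1}-x_t)/\kappa\big)$.

### 4.1 Gradient Estimation

**The envelope estimator.** Let $0<\theta\le1/4$, and let $S$ be a maximal $\theta$-separated subset of the unit sphere. On $\operatorname{conv}S$, define the convex envelope of the data,

$$\bar f(x)=\min\Big\{\sum_s\mu_sf(s):\ \mu\ge0,\ \sum_s\mu_s=1,\ \sum_s\mu_ss=x\Big\}.$$

Let $x_0$ maximize $\bar f(x)-8\|x\|^2$, and output $\hat\xi=16x_0$. A paraboloid touches $\bar f$ from above at $x_0$, so $\bar f$ behaves there like a smooth function. Touching by paraboloids is a classical device from the Alexandrov–Bakelman–Pucci maximum principle. Here it gives a second-order error with no dimension factor.

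**Proposition 8.** *The envelope estimator uses at most $(12/\theta)^m$ points and has error $16\theta^2$. Consequently, $\mathcal E(k,d)\le2304\,k^{-2/m}$.*

**The vernier estimator.** In the plane, we gain a logarithmic factor by using two rows of points with slightly different spacings, as on a vernier scale. Fix an integer $N\ge1$ and let $\zeta=1/(4N^2\log(N+1))$. Let $S_0$ consist of the points

$$(i/N,\,1)\quad\text{and}\quad(i/(N+1),\,0),\qquad i\in\mathbb Z,\ |i|\le3N,$$

together with their images under exchange of the two coordinates. The stencil is $\frac14(S_0\cup(S_0+\zeta e_2))$.

Write $F(x)=4f(x/4)$. For $a\in S_0$, define the horizontal segment

$$I_a=\Big\{\xi\in\mathbb B:\ e_2^\top\xi=\frac{F(a+\zeta e_2)-F(a)}\zeta,\quad F(b)\ge F(a)+\xi^\top(b-a)-2\zeta\ \ \forall b\in S_0\Big\}.$$

Let $A$ be the convex hull of the left endpoints of these segments, and $B$ the convex hull of the right endpoints. Output a point $\hat\xi\in A$ nearest to $B$.

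**Proposition 9.** *The vernier estimator uses at most $56N$ points and has error $3/(N^2\log(N+1))$. Together with Theorem 3, this gives $\mathcal E(k,2)=\Theta(1/(k^2\log k))$.*

### 4.2 Validity and Safety Guarantee

Safety does not depend on the accuracy of the cost gradient.

**Proposition 10.** *Let Assumptions 2–4 hold, let $\alpha\in(0,1)$, and set $\delta=\min\{\alpha r,\ (\kappa-1)\alpha\nu/(\sqrt dLD)\}$. Then $\mathcal Y\subseteq\mathcal Y_t^o$ for all $t$, and every action of Algorithm 1 lies in $\mathcal Y$.*

## 5 Regret Analysis

The next theorem turns the estimation bounds into regret bounds. Its proof is in Appendix C.

**Theorem 11.**

*(a) Let $k\ge2$, $\mathcal X=\mathbb B$ and $g(x)=\|x\|^2-1$. For every $k$-point stencil algorithm, even one that knows $g$, there is an adversary using infinitely differentiable costs in $\mathcal F$ such that*

$$\mathbb ER_T\ge\max\Big\{\tfrac12\sqrt T,\ \tfrac18\varepsilon_{k,d}T\Big\}.$$

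*If the algorithm is deterministic, the costs can be fixed before the game.*

*(b) Let Assumptions 1–4 hold. Run Algorithm 1 with an estimator of error $\varepsilon\le1$, with $\eta=D/(2G\sqrt{\kappa T})$ and $\alpha=1/(\kappa T)$, and with $\delta$ as in Proposition 10. Then all actions are feasible and*

$$R_T\le GD\big(8\sqrt{\kappa T}+\varepsilon T\big).$$

**Proof sketch.** For (a), the adversary draws a direction $u$ and favors one of the two points $\pm u$. Whenever the played set is blind along $u$, it uses Lemma 5 to charge regret without revealing the sign. In other rounds it plays the zero function. Part (b) is the analysis of MP-ROGD with (2) in place of the gradient inequality.

For fixed $\kappa$, $G$ and $D$, the theorem has three consequences.

- **With $d+1$ points, regret is linear.** We have $\varepsilon_{d+1,d}\ge2^{-14}$ for all $d\ge2$. The main theorem of Hutchinson and Alizadeh (2024a) lists Assumptions 1–4, and its proof also uses their standing assumption of smooth costs. Part (a) shows that this use is essential.
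- **In the plane, the trade-off is tight.** The minimax regret of safe $k$-point stencil algorithms is $\Theta(\sqrt T+T/(k^2\log k))$. For $k$ too small to run Algorithm 1, playing the origin attains this order. Hence $\Theta(T^{1/4}/\sqrt{\log T})$ points per round are necessary and sufficient for $O(\sqrt T)$ regret.
- **In general, $O(\sqrt T)$ regret takes $T^{\Theta(d)}$ points.** For $d\ge3$, regret at most $C\sqrt T$ in part (a) forces $k\ge(\sqrt T/(2^{12}C))^{m/5}$. Conversely, $(48T^{1/4})^m+d+1$ points give regret at most $9GD\sqrt{\kappa T}$.

## 6 Conclusion

A known smoothness constant allows gradients to be estimated to any accuracy from $d+1$ prescribed points. Without one, accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(d)}$ points, and stencil algorithms for safe OCO pay the corresponding price in regret.

The planar rate is sharp up to a constant. For $d\ge3$, closing the gap between the exponents $2/(d-1)$ and $5/(d-1)$ remains open. Our estimation lower bound covers every point set and every rule, while our regret lower bound makes no claim about algorithms that reshape their stencil in response to the feedback.

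## Appendix A. Proofs from Section 3

We use the Blaschke–Santaló inequality (see Schneider, 2014): an origin-symmetric convex body $K\subset\mathbb R^d$ and its polar satisfy $\operatorname{vol}(K)\operatorname{vol}(K^\circ)\le\operatorname{vol}(\mathbb B)^2$.

### A.1 Proof of Lemma 5

Consider the two functions

$$x\mapsto\max_{a\in S}\big\{v_a+(z_a\pm w_a)^\top(x-a)\big\}.$$

They belong to $\mathcal F$, and each of their affine pieces has slope $\pm\varepsilon$ along $u$. By (3), the piece indexed by $b$ is the unique maximizer at $b\in S$. Both functions are therefore affine near $b$ and equal $v_b$ there.

Convolve them with a smooth even probability density supported in a ball whose radius is half the smallest slack in (3). This preserves convexity, the Lipschitz bound, the slopes along $u$, and the values on $S$. ∎

### A.2 Proof of Lemma 6

**Step 1: cells of equal volume.** For $h\in\mathbb R^S$, let

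$$\phi(\xi)=\max_{a\in S}(\xi^\top a-h_a),\qquad P_a=\{\xi\in\mathbb B:\xi^\top a-h_a=\phi(\xi)\}.$$

We can choose $h$ so that each convex set $P_a$ has volume $\operatorname{vol}(\mathbb B)/k$. This is the equal-capacity power diagram of Aurenhammer et al. (1998), and we recall the argument.

Let $H(h)=\mathbb E\phi(\xi)+\frac1k\sum_ah_a$, with $\xi$ uniform on $\mathbb B$. Adding a constant to all coordinates of $h$ leaves $H$ unchanged. When $\min_ah_a=0$, we have $H(h)\ge-1+\frac1k\sum_ah_a$. Hence $H$ attains its minimum. Ties in the definition of $\phi$ have measure zero, so $\partial H/\partial h_a=1/k-\Pr(\xi\in P_a)$. These derivatives vanish at a minimizer, which we now fix.

**Step 2: the norms.** By Fubini's theorem, as in Stein (1956),

$$\int_{P_a}\operatorname{vol}\big(P_a\cap(2c-P_a)\big)\,dc=2^{-d}\operatorname{vol}(P_a)^2.$$

So for some $c_a\in P_a$, the symmetric body $K_a=(P_a-c_a)\cap(c_a-P_a)$ has volume at least $2^{-d}\operatorname{vol}(\mathbb B)/k$. If $y\in K_a$ then $c_a\pm y\in\mathbb B$, and therefore $K_a\subseteq\mathbb B$.

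Define $\|x\|_a=\max_{y\in K_a}y^\top x$. Its unit ball $Q_a=K_a^\circ$ contains $\mathbb B$, and the Blaschke–Santaló inequality gives the stated volume bound.

**Step 3: averaging the slices.** Fix a unit vector $u$ and let $\Pi$ be the orthogonal projection onto $u^\perp$. For $\tau\in[-1,1]$, define

$$\psi_\tau(x)=\max\big\{(\Pi\xi)^\top x-\phi(\xi):\xi\in\mathbb B,\ \xi^\top u=\tau\big\},\qquad\psi=\frac14\int_{-1}^1\psi_\tau\,d\tau.$$

Each $\psi_\tau$ is convex, $1$-Lipschitz and constant along $u$. For fixed $x$ it is bounded and concave in $\tau$, so the integral exists. This averages the slices of each cell, as in the fiber polytopes of Billera and Sturmfels (1992).

For $\xi\in\mathbb B$ with $\xi^\top u=\tau$, we have

$$(\Pi\xi)^\top a-\phi(\xi)=\xi^\top a-\phi(\xi)-\tau u^\top a\le h_a-\tau u^\top a,$$

with equality if $\xi\in P_a$. Any such $\xi\in P_a$ thus attains the maximum defining $\psi_\tau(a)$, and so

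$$\psi_\tau(a+x)\ge\psi_\tau(a)+(\Pi\xi)^\top x\qquad\text{for all }x.\tag{5}$$

Let $\lambda=\|u\|_a$, and choose $y_a\in K_a$ with $y_a^\top u=\lambda$. For $\sigma\in[-1,1]$ and $y\in K_a\cap u^\perp$, the vector

$$\xi=c_a+\sigma y_a+(1-|\sigma|)y$$

lies in $P_a$ and has $\xi^\top u=\tau(\sigma):=c_a^\top u+\sigma\lambda$. Substitute it in (5) and maximize over $y$. By duality, $\max_{y\in K_a\cap u^\perp}y^\top x=\operatorname{dist}_a(x,\mathbb Ru)$. Hence

$$\psi_{\tau(\sigma)}(a+x)\ge\psi_{\tau(\sigma)}(a)+\big(\Pi(c_a+\sigma y_a)\big)^\top x+(1-|\sigma|)\operatorname{dist}_a(x,\mathbb Ru).\tag{6}$$

The levels $\tau(\sigma)$ fill an interval $I\subseteq[-1,1]$ of length $2\lambda$. Let $z_a'$ be a subgradient at $a$ of the convex function $\frac14\int_{[-1,1]\setminus I}\psi_\tau\,d\tau$. Then $z_a'\perp u$ and $\|z_a'\|\le(1-\lambda)/2$.

Integrate (6) over $I$, using $d\tau=\lambda\,d\sigma$, and add the subgradient inequality for $z'_a$. This gives

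$$\psi(a+x)\ge\psi(a)+\Big(z_a'+\frac\lambda2\Pi c_a\Big)^\top x+\frac\lambda4\operatorname{dist}_a(x,\mathbb Ru).$$

Taking $v_a=\psi(a)$, $z_a=z_a'+\frac\lambda2\Pi c_a$ and $x=b-a$ proves (4). ∎

### A.3 Proof of Lemma 7

Since subsets of blind sets are blind, we may add points and assume that $|S|=k$. Write $\varepsilon=\varepsilon_{k,d}$.

**The case $d\ge3$.** Take the norms of Lemma 6, and set

$$\lambda_0=\tfrac14k^{-2/m},\qquad\gamma=\tfrac1{16}k^{-3/m},\qquad\text{so that }\varepsilon=\lambda_0\gamma/8.$$

Let $U$ be uniform on $\mathbb B$. The volume bound on $Q_a$ gives

$$\Pr\big(\|U\|_a\le\lambda_0\text{ for some }a\big)\le k\cdot\lambda_0^d\,2^dk\le2^{-d}\le\tfrac14.$$

Next, fix $a$ and a vector $x\ne0$. Let $V$ be the $m$-dimensional volume of the projection of $Q_a$ onto $x^\perp$. The length of the chord of $Q_a$ parallel to $x$ is a nonnegative concave function on this projection. It is at least $2$ at the origin, so comparison with a cone gives $\operatorname{vol}(Q_a)\ge2V/d$.

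The set $\mathbb B\cap(\mathbb Rx+\gamma Q_a)$ lies in a cylinder with height $2$ and base volume $\gamma^mV$. Therefore

$$\Pr\big(\operatorname{dist}_a(U,\mathbb Rx)\le\gamma\big)\le\frac{2\gamma^mV}{\operatorname{vol}(\mathbb B)}\le d\,2^dk\gamma^m.$$

Sum this over the fewer than $k^2$ ordered pairs $a\neq b$, with $x=b-a$. Since $d\,2^d\le8^m$, the sum is at most $2^{-m}\le1/2$.

Normalizing $U$ can only increase these norms and distances. So with probability at least $1/4$, the uniform direction $u=U/\|U\|$ satisfies

$$\|u\|_a>\lambda_0,\qquad\operatorname{dist}_a\big(u,\mathbb R(b-a)\big)>\gamma\qquad\text{for all }a\ne b.\tag{7}$$

We show that (7) implies blindness. For nonzero vectors in any norm,

$$\frac{\operatorname{dist}_a(u,\mathbb Rx)}{\|u\|_a}\le2\,\frac{\operatorname{dist}_a(x,\mathbb Ru)}{\|x\|_a}.\tag{8}$$

Indeed, rescale so that $\|x\|_a=\|u\|_a=1$. If $\|x-tu\|_a=\rho$, then $\big||t|-1\big|\le\rho$, so one of $\|x\pm u\|_a$ is at most $2\rho$.

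Take $v_a,z_a$ from Lemma 6 and $y_a\in K_a$ from its proof. Put $w_a=\varepsilon y_a/\|u\|_a$. Then $w_a^\top u=\varepsilon$ and $\|w_a\|\le\varepsilon/\lambda_0\le1/2$. For $x=b-a\ne0$, applying (4), (8) and (7) in turn gives

$$v_b-v_a-z_a^\top x\ \ge\ \tfrac18\|x\|_a\operatorname{dist}_a(u,\mathbb Rx)\ >\ \frac\gamma8\|x\|_a\ =\ \frac\varepsilon{\lambda_0}\|x\|_a\ \ge\ |w_a^\top x|.$$

This is (3).

**The case $d=2$.** Let $u$ be a uniform direction and $n$ a unit vector perpendicular to it. Define

$$X_a=\max_{b\ne a}\frac{\|b-a\|}{|n^\top(b-a)|}.$$

For $t\ge1$, a union bound gives $\Pr(X_a>t)\le k\cdot\frac2\pi\arcsin(1/t)\le k/t$. It follows that

$$\Pr\big(\max_aX_a>4k^2\big)\le\tfrac14,\qquad\mathbb E\min\{X_a,4k^2\}\le k(1+\log4k).$$

Apply Markov's inequality to the sum of the truncated variables. With probability at least $1-\frac14-\frac12$, we obtain

$$\sum_aX_a\le2k^2(1+\log4k)\le9k^2\log k.$$

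On this event, $\psi(x)=2\varepsilon\sum_aX_a|n^\top(x-a)|$ is $\frac12$-Lipschitz. Let $v_a=\psi(a)$ and $w_a=\varepsilon u$. Let $z_a$ be a subgradient at $a$ of the sum of all terms of $\psi$ other than the one indexed by $a$. Then $z_a\perp u$, $\|z_a\|\le1/2$, and

$$v_b-v_a-z_a^\top(b-a)\ge2\varepsilon X_a|n^\top(b-a)|\ge2\varepsilon\|b-a\|>|w_a^\top(b-a)|.\qquad∎$$

### A.4 Proof of Theorem 3

Consider a $k$-point estimator with error $\varepsilon'$. By Lemmas 7 and 5, there are $u$ and $F_\pm$ with slopes $\pm\varepsilon_{k,d}$ along $u$ on which it returns the same vector $\hat\xi$. Apply (1) to $F_+$ at $y=-tu$ and to $F_-$ at $y=tu$. Dividing by $t$ and letting $t\to\infty$ gives

$$-\varepsilon_{k,d}\ge-\hat\xi^\top u-\varepsilon',\qquad-\varepsilon_{k,d}\ge\hat\xi^\top u-\varepsilon'.$$

Adding these inequalities yields $\varepsilon'\ge\varepsilon_{k,d}$. ∎

## Appendix B. Proofs from Section 4

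### B.1 Proof of Proposition 8

The open balls of radius $\theta/2$ around the points of $S$ are disjoint and lie in a spherical shell. Hence

$$|S|\le\frac{(1+\theta/2)^d-(1-\theta/2)^d}{(\theta/2)^d}\le2d\,(3/\theta)^m\le(12/\theta)^m.$$

By maximality, every unit vector is within $\theta$ of $S$. The support function of $S$ is thus at least $1-\theta$ on the sphere, and $\frac34\mathbb B\subseteq\operatorname{conv}S$.

Let $f\in\mathcal F$. The function $\bar f$ is convex and piecewise affine. It is at least $f$ on $\operatorname{conv}S$, equals $f$ on $S$, and satisfies $|\bar f-f(0)|\le1$. Comparing $x_0$ with the origin gives $8\|x_0\|^2\le2$, so $\|x_0\|\le1/2$. The maximality of $x_0$ can be rewritten as

$$\bar f(x)\le\bar f(x_0)+\hat\xi^\top(x-x_0)+8\|x-x_0\|^2.\tag{9}$$

Since $x_0$ is an interior point, $\bar f$ has a subgradient there, and (9) forces it to equal $\hat\xi$. Therefore

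$$f(s)\ge\bar f(x_0)+\hat\xi^\top(s-x_0)\qquad\text{for all }s\in S.\tag{10}$$

Fix a unit vector $u$. The ray $x_0+tu$ meets the sphere at some $t\ge1/2$. Choose $s\in S$ within $\theta$ of that point and let $x=s-tu$. Then $\|x-x_0\|\le\theta$, so $x\in\operatorname{conv}S$. By (9) and (10),

$$\frac{f(s)-f(s-tu)}t\ge\hat\xi^\top u-\frac{8\theta^2}t\ge\hat\xi^\top u-16\theta^2.$$

By convexity, $f(s+Ru)\ge f(s)+R(\hat\xi^\top u-16\theta^2)$ for all $R\ge0$. Since $f(Ru)\ge f(s+Ru)-1$ and $f(s)\ge f(0)-1$, this proves (1) with $\varepsilon=16\theta^2$.

For the last claim, take $\theta=12k^{-1/m}$ if this is at most $1/4$. Otherwise the claimed bound exceeds $1$ and is trivial. ∎

### B.2 Proof of Proposition 9

The stencil has at most $8(6N+1)\le56N$ points. It lies in $\mathbb B$ because $\sqrt{10}+\zeta<4$.

**Step 1: the error is at most the distance $\rho$ between $A$ and $B$.** By the mean value theorem for convex functions, $F$ has a subgradient $\xi_a$ at some point of $[a,a+\zeta e_2]$ whose second coordinate is the difference quotient in $I_a$. Since $F$ is $1$-Lipschitz, $\xi_a\in I_a$. In particular, $I_a$ is nonempty. Each $\xi_a$ is also a subgradient of $f$ at a point of $\mathbb B$.

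Let $\xi'\in B$ satisfy $\|\xi'-\hat\xi\|=\rho$. Write $\hat\xi$ as a convex combination of left endpoints. The same combination of the $\xi_a$ equals $\hat\xi+te_1$ for some $t\ge0$. Similarly, some convex combination of the $\xi_a$ equals $\xi'-t'e_1$ with $t'\ge0$.

A suitable average of these two points cancels the $e_1$ terms and lies on $[\hat\xi,\xi']$. So $\hat\xi$ is within $\rho$ of $\operatorname{conv}\{\xi_a\}$, and (1) holds for $f$ with $\varepsilon=\rho$.

**Step 2: a slope inequality.** Suppose that $\rho>4\zeta$, since otherwise we are done. Separating $A$ from $B$ gives a unit vector $u$ and endpoints $\xi_a^-,\xi_a^+$ of each $I_a$ such that, for all $a,b\in S_0$,

$$u^\top(\xi_b^+-\xi_a^-)\ge\rho,\qquad(\xi_a^--\xi_b^+)^\top(a-b)\ge-4\zeta.\tag{11}$$

The second inequality is the sum of two of the inequalities defining $I_a$ and $I_b$.

From now on we use only (11) and $\|\xi_a^\pm\|\le1$. These conditions are preserved by exchanging the coordinates. They are also preserved by negating $u$ while exchanging the superscripts. We may therefore assume that $u_2\ge|u_1|$.

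Put $\omega=u_1/u_2\in[-1,1]$ and $p(x)=x_1-\omega x_2$. For a top point $a=(i/N,1)$, let $\sigma(a)=e_1^\top\xi_a^-$. For a bottom point $b=(j/(N+1),0)$, let $\sigma(b)=e_1^\top\xi_b^+$. Since $a-b=(p(a)-p(b))e_1+u/u_2$ and $0<u_2\le1$, (11) gives

$$\big(\sigma(a)-\sigma(b)\big)\big(p(a)-p(b)\big)\ge\rho-4\zeta>0.\tag{12}$$

**Step 3: the vernier.** Let $J=N(N+1)$ and $\ell=\lfloor J\omega\rfloor+1$. Choose $j_0\in\{0,\dots,N\}$ with $j_0\equiv\ell\pmod{N+1}$. Then $i_0=(\ell+j_0N)/(N+1)$ is an integer, and $|i_0|\le2N$. For $h=0,\dots,N-1$, the points

$$a_h=\Big(\frac{i_0+h}N,\,1\Big),\qquad b_h=\Big(\frac{j_0+h}{N+1},\,0\Big)$$

belong to $S_0$ and satisfy

$$0<p(a_h)-p(b_h)=\frac{\ell+h}J-\omega\le\frac{h+1}J.$$

Also $p(b_{h+1})-p(b_h)=N/J$, so $p$ is strictly increasing along $b_0,a_0,b_1,a_1,\dots,b_{N-1},a_{N-1}$.

By (12), $\sigma$ increases along this sequence too, and it takes values in $[-1,1]$. Hence

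$$2\ge\sum_{h=0}^{N-1}\big(\sigma(a_h)-\sigma(b_h)\big)\ge(\rho-4\zeta)\sum_{h=1}^N\frac Jh\ge(\rho-4\zeta)N^2\log(N+1).$$

The choice of $\zeta$ now gives $\rho\le3/(N^2\log(N+1))$.

For the last claim, take $N=\lfloor k/56\rfloor$ when $k\ge56$, and use $\mathcal E(k,2)\le1$ otherwise. ∎

### B.3 Proof of Proposition 10

The argument is that of Hutchinson and Alizadeh (2024a). We show by induction that $x_t\in(1-\alpha)\mathcal Y$, which holds for $t=1$.

If it holds in round $t$, then $g(x_t)\le-\alpha\nu$ by convexity, and

$$x_t+\delta\mathbb B\subseteq(1-\alpha)\mathcal Y+\alpha r\mathbb B\subseteq\mathcal Y.$$

So the actions of round $t$ are feasible. By smoothness, each coordinate of $\tilde\nabla g(x_t)$ has error at most $L\delta/2$. Thus $|(\tilde\nabla g(x_t)-\nabla g(x_t))^\top y|\le\beta$ whenever $\|y\|\le D$. Strong convexity then gives $\mathcal Y\subseteq\mathcal Y_t^o$.

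Let $y=\tilde x_{t+1}-x_t$. Smoothness and $\tilde x_{t+1}\in\mathcal Y_t^o$ imply

$$g(x_t+y/\kappa)\le g(x_t)+\frac1\kappa\Big(\nabla g(x_t)^\top y+\frac M2\|y\|^2\Big)\le\Big(1-\frac1\kappa\Big)g(x_t)+\frac{2\beta}\kappa\le0.$$

The last step uses $2\beta\le(\kappa-1)\alpha\nu$. Hence $x_t+y/\kappa\in\mathcal Y$, and $x_{t+1}\in(1-\alpha)\mathcal Y$. ∎

## Appendix C. Proof of Theorem 11

### C.1 Proof of Part (a)

The instance satisfies Assumptions 1–4 with $G=\nu=r=1$, $D=M=2$, and any $L>2$. The first bound is standard. With costs $f_t(x)=\sigma_te_1^\top x$ for independent uniform signs $\sigma_t$, every algorithm has $\mathbb ER_T=\mathbb E|\sum_t\sigma_t|\ge\sqrt T/2$.

For the second bound, let $\varepsilon=\varepsilon_{k,d}$. The adversary draws a uniform unit vector $u$ and a uniform sign $\sigma$, independently of each other and of the player's randomness.

In round $t$, if the played set is not $\varepsilon$-blind along $u$, the adversary chooses $f_t=0$. Otherwise it takes the pair $F_\pm$ of Lemma 5 for that set, chosen without reference to $\sigma$. The conditions in Definition 4 are semialgebraic, so this choice can be made measurably. It then sets

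$$\bar F=\tfrac12(F_++F_-),\qquad\xi=\nabla\bar F(0),\qquad f_t^\sigma(x)=\tfrac12\big(F_\sigma(x)-\xi^\top x\big).$$

This cost is infinitely differentiable and belongs to $\mathcal F$. Since $\bar F$ is constant along $u$, we have $\xi\perp u$.

The observed values do not depend on $\sigma$. By induction, for fixed $u$ and fixed internal randomness, the player takes the same actions under both signs. In a blind round, every action $x$ satisfies

$$\frac12\sum_{\sigma=\pm1}\big(f_t^\sigma(x)-f_t^\sigma(-\sigma u)\big)=\frac12\big(\bar F(x)-\xi^\top x-\bar F(0)+\varepsilon\big)\ge\frac\varepsilon2,$$

by convexity of $\bar F$. The other rounds contribute zero against the feasible comparator $-\sigma u$.

The played set is blind whenever $S_t$ is. Since $S_t$ is independent of $u$, Lemma 7 shows that each round is blind with probability at least $1/4$. Hence $\mathbb ER_T\ge\varepsilon T/8$.

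In both constructions, some fixed value of the adversary's randomness attains the bound. Against a deterministic player, this value determines the whole cost sequence in advance. ∎

### C.2 Proof of Part (b)

Feasibility follows from Proposition 10. Write $q_t=\tilde\nabla f_t(x_t)$, so that $\|q_t\|\le(1+\varepsilon)G\le2G$. Let $\Delta_t=\|x_t-\tilde x_t\|$.

Because $x_t\in\mathcal Y_t^o$, the projection step gives $\|\tilde x_{t+1}-x_t\|\le\Delta_t+2\eta G$. Therefore

$$\Delta_{t+1}\le(1-1/\kappa)(\Delta_t+2\eta G)+\alpha D.$$

Since $\Delta_1=0$, induction yields $\Delta_t\le2(\kappa-1)\eta G+\kappa\alpha D$.

The best fixed action $x_*$ lies in every $\mathcal Y_t^o$, so

$$\|\tilde x_{t+1}-x_*\|^2\le\|\tilde x_t-x_*\|^2-2\eta q_t^\top(\tilde x_t-x_*)+4\eta^2G^2.$$

Summing over $t$ gives $\sum_tq_t^\top(\tilde x_t-x_*)\le D^2/(2\eta)+2\eta G^2T$.

Each action of round $t$ costs at most $f_t(x_t)+G\delta$. Applying (2) with $y=x_*$, we obtain

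$$\begin{aligned}R_T&\le\sum_tq_t^\top(\tilde x_t-x_*)+2G\sum_t\Delta_t+\varepsilon GDT+3G\delta T\\&\le\frac{D^2}{2\eta}+4\kappa\eta G^2T+2\kappa\alpha GDT+3G\delta T+\varepsilon GDT.\end{aligned}$$

The parameter choices give $\kappa\alpha T=1$ and $\delta T\le r\le D$. Thus

$$R_T\le GD\big(3\sqrt{\kappa T}+5+\varepsilon T\big)\le GD\big(8\sqrt{\kappa T}+\varepsilon T\big).\qquad∎$$
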